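# Estimation of a Convex Density: Asymptotic Theory at the End of the Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares and maximum likelihood estimators of a convex decreasing density both extend beyond the largest observation, so each provides an estimate of the right endpoint $\theta$ of the support. We study these estimates when the true density reaches zero with nonzero slope $-c$. The maximum likelihood endpoint converges at the exact rate $n^{-1/2}$. Suppose also that the density is linear near $\theta$, or departs from its tangent there like a power of $\theta-x$. Then the least squares endpoint overshoots $\theta$ by $\{2\log\log n/(3cn)\}^{1/2}$ to first order. It obeys a Darling–Erdős theorem in which the Gumbel limit is replaced by minus the logarithm of a Gamma$(2/3)$ variable. Under the same assumptions we find the limit distributions of both density estimators in a boundary layer to the left of $\theta$, where their errors have orders $(\log\log n/n)^{1/2}$ and $(n\log n)^{-1/2}$, respectively.

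AMS *subject classifications.* Primary: 62G07; secondary: 62E20, 60G70.

*Key words and phrases.* convex density, least squares, maximum likelihood, endpoint, Darling–Erdős theorem, convex minorant

## 1 Introduction

Nonparametric estimation of a decreasing density begins with Grenander (1956). For convex decreasing densities, the least squares (LS) estimator $\tilde f_n$ and the maximum likelihood estimator (MLE) $\hat f_n$ were analyzed by Groeneboom, Jongbloed and Wellner (2001b), referred to below as GJW. At an interior point of positive curvature the two have the same rate and the same limit law, given by the invelope of Groeneboom, Jongbloed and Wellner (2001a).

GJW noted two features with no counterpart in the monotone problem: the estimators are different, and their supports reach past the data. With a single observation $X_1$, the LS estimator ends at $3X_1$ and the MLE at $2X_1$. We ask what becomes of this discrepancy in large samples. If the true density $f_0$ has support $[0,\theta]$, where are the endpoints $\tilde\theta_n$ and $\hat\theta_n$ of the two estimators?

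The closest earlier result is due to Chen and Wellner (2016). For $f_0(x)=2(1-x)_+$ they obtained the limit of $\sqrt n(\tilde f_n-f_0)$ on compact subsets of $(0,1)$. They inferred that $\tilde f_n(1)$ does not converge at rate $n^{-1/2}$, without determining its rate. Their upper bounds with a factor $\sqrt{\log\log n}$ concern a different situation, the ends of linear stretches at which $f_0>0$. For a convex probability mass function with finite support, Balabdaoui, Durot and Koladjo (2017) showed that the support of the LS estimator is eventually too long by at most one point. Kulikov and Lopuhaä (2006) studied the Grenander estimator at distance $n^{-\gamma}$ from the boundary, a parametrization that we borrow. Ryter and Dümbgen (2024) studied the tails of the log-concave MLE.

We concentrate on the case $c=-f_0'(\theta-)>0$, which includes all finite mixtures of triangular densities. Here $\hat\theta_n-\theta$ has exact order $n^{-1/2}$. Under a second order condition on $f_0$ at $\theta$ (Assumption 4.1), which determines a number $\gamma_0\in[0,1/2)$, we prove that
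$$u_n\left\{\sqrt{3cn}\,(\tilde\theta_n-\theta)-u_n\right\}\to_d\log\frac{1/2-\gamma_0}{V},\qquad u_n=\Big\{2\log\frac{\log n}{\pi\sqrt2}\Big\}^{1/2},\tag{1.1}$$
where $V$ has the Gamma distribution with shape $2/3$ and scale $1$. In the setting of Chen and Wellner our results give $\sqrt{n/\log\log n}\,\tilde f_n(1)\to_p2/\sqrt3$.

Under the same condition we describe both estimators at $\theta-n^{-\gamma}$ for $\gamma_0<\gamma<1/2$. On a logarithmic scale the MLE *averages* the noise. Its error is asymptotically the slope of the convex minorant of Brownian motion, much as for the Grenander estimator on a flat region (Carolan and Dykstra (1999)). Its rate is $(n\log n)^{-1/2}$, the rate found by Woodroofe (1972) in parametric translation models with a linearly vanishing density. The LS estimator instead follows the *peaks* of the noise. Whenever a peak exceeds the current error, the error increases by $3/2$ times the excess. A factor $1$ would give a running maximum and the Gumbel limit of Darling and Erdős (1956) and Jaeschke (1979), whose logarithmic time change we use. The factor $3/2$ gives the shape $2/3$ in (1.1).

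The paper is organized as follows. Section 2 rewrites the characterizations of GJW from the right end of the support. Section 3 treats the empirical process near $\theta$. Rates of convergence are established in Section 4, where we also show that no iterated logarithm occurs if $f_0$ vanishes like a power greater than one. Section 5 contains the limit distributions.

## 2 Characterizations near the end of the support

Let $X_1,\dots,X_n$ be a sample from a convex decreasing density $f_0$ with support $[0,\theta]$, $\theta<\infty$, and let $\mathbb F_n$ be its empirical distribution function. Over the nonnegative convex decreasing functions on $[0,\infty)$, $\tilde f_n$ minimizes $\frac12\int f^2-\int f\,d\mathbb F_n$ and $\hat f_n$ minimizes $\int f-\int\log f\,d\mathbb F_n$. We use three facts from GJW.

(a) (Lemmas 2.1–2.4 and Corollary 2.1.) Each estimator is a piecewise linear density. It has no change of slope at an observation, and its last change of slope lies beyond $X_{(n)}$. The functions
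$$\int_0^x(x-v)\{\tilde f_n(v)\,dv-d\mathbb F_n(v)\},\qquad\int_0^x(x-v)\Big\{dv-\frac{d\mathbb F_n(v)}{\hat f_n(v)}\Big\}$$
are nonnegative. They vanish, together with their derivatives, at the changes of slope of $\tilde f_n$ and $\hat f_n$, respectively.

(b) (Theorems 3.1 and 3.2.) Both estimators converge to $f_0$ almost surely, uniformly on $[\epsilon,\infty)$ for each $\epsilon>0$.

(c) (Inequality (3.1).) Every convex decreasing density satisfies $f(x)\le1/(2x)$, and hence $|f'(x)|\le2/x^2$.

Except in Theorem 4.2, we make the following assumption.

**Assumption 2.1.** $c=-f_0'(\theta-)>0$.

Throughout, $L=\log n$ and $u=u_n$ is as in (1.1). The letter $C$ denotes constants depending only on $f_0$. The letter $K$ denotes random variables $\ge1$ that are $O_p(1)$ and do not depend on the running variables $y$ and $t$. Both may change from line to line. "With high probability" means with probability tending to one.

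Let $\bar f_n$ be either estimator and $\bar\theta_n$ its endpoint. Put
$$y=\sqrt{cn}\,(\theta-x),\qquad g(y)=\sqrt{n/c}\,\bar f_n(x),\qquad p(y)=\sqrt{n/c}\,f_0(x),\qquad A=\sqrt{cn}\,(\bar\theta_n-\theta),$$
for $y\le\bar y=\theta\sqrt{cn}$. Let $G$ and $P$ be the integrals of $g$ and $p$ from $-\infty$. Let $N(y)$ count the transformed observations $y_{(1)}<\dots<y_{(n)}$ in $[0,y]$, and put $w=N-P$. By convexity and (c), $p(y)/y$ is nondecreasing and at least $1$ for $y>0$, and
$$y^2/2\le P(y)\le Cy^2\ \text{ on }[0,\bar y],\qquad0\le g'\le C\ \text{ on }(-\infty,\bar y/2].\tag{2.1}$$

We call $\bar y$ and the changes of slope of $g$ *knots*, and the intervals between successive knots *pieces*. The first piece is written $[-A,s]$. For $y\ge-A$ define
$$R(y)=\int_{-A}^y(y-v)\{g\,dv-dN\}\quad\text{(LS)},\qquad R(y)=\int_{-A}^y(y-v)\Big\{dv-\frac{dN}g\Big\}\quad\text{(MLE)}.$$

**Lemma 2.1** *We have $R\ge0$, and at each knot $R=R'=0$ and $G=N$. With $\omega=1$ for the LS estimator and $\omega=g^{-2}$ for the MLE,*
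$$\int_{-A}^y(G-N)\,\omega\,dv\ge0,\quad\text{with equality at the knots.}\tag{2.2}$$
*For the MLE, moreover,*
$$G-N=gR'-g'R.\tag{2.3}$$

**Proof:** The functions in (a) vanish with their derivatives at $0$ and at $\bar\theta_n$. Integrating their second derivatives twice from $\bar\theta_n$ shows that they are positive multiples of $R$. For the LS estimator $R'=G-N$, and all claims follow. For the MLE, $R\,dg'=0$ gives $d(gR'-g'R)=g\,dR'=g\,dy-dN$. This proves (2.3), and $(R/g)'=(G-N)/g^2$ then gives (2.2). □

**Lemma 2.2** *On the first piece, $G(y)=N(s)(y+A)^2/(s+A)^2$. Furthermore,*
$$A\,N(s)=\int_0^s(2s-3y)\,dN(y)\quad\text{(LS)},\qquad\int_0^s\Big(\frac1{y+A}-\frac2{s+A}\Big)dN(y)=0\quad\text{(MLE)}.\tag{2.4}$$

**Proof:** On this piece $g(y)=\beta(y+A)$, and $G(s)=N(s)$ gives $\beta=2N(s)/(s+A)^2$. Insert this in $R(s)=0$ for the LS estimator, and in $R'(s)=0$ for the MLE. □

**Remark:** By (2.4), the numbers $(y_{(i)}+A)/(s+A)$ with $y_{(i)}\le s$ have arithmetic mean $2/3$ for the LS estimator and harmonic mean $1/2$ for the MLE. It follows that $\tilde\theta_n\le3X_{(n)}$ and $\hat\theta_n\le2X_{(n)}$, so the case $n=1$ is extremal.

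## 3 The empirical process near the endpoint

In this section we bound $w$ and approximate it by a Gaussian process. Let $y^*=y_n^*\in[1,\bar y]$ be a deterministic sequence, to be chosen in Section 4.

**Lemma 3.1** *(i) For $0\le y\le\bar y$,*
$$|w(y)|\le K(1+y)\sqrt{\log\log(16+y)}\le Ku(1+y),$$
*and $(1+y)^2/K\le N(y)\le K(1+y)^2$ whenever $N(y)\ge1$.*

*(ii) For $y^*\le r\le\bar y$ we have $\sup_{y\le r}|w(y)|\le Kr(r/y^*)^{1/2}$.*

*(iii) Suppose $P(y)-y^2/2\le Cy^2/y^*$ on $[0,y^*]$. On a suitable probability space there is a standard Brownian motion $B$ such that*
$$|N(y)-y^2/2-B(y^2/2)|\le K(L+y^2/y^*),\qquad0\le y\le y^*.$$

**Proof:** Let $\Pi$ be a unit rate Poisson process with arrival times $S_i$. By the usual representation of uniform order statistics we may take $N(y)=\Pi(\mu_nP(y))$ for $y<\bar y$, where $\mu_n=S_{n+1}/n$. By (2.1), $|\mu_n-1|P(y)\le Ky^2/\sqrt n$. Part (i) now follows from the law of the iterated logarithm and the strong law for $\Pi$.

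Doob's inequality gives $E\sup_{v\le a}(\Pi(v)-v)^2\le4a$. Hence
$$\sum_{j\ge0}8^{-j}(y^*)^{-2}\sup_{v\le C4^j(y^*)^2}(\Pi(v)-v)^2$$
has bounded expectation, which proves (ii).

By Komlós, Major and Tusnády (1976), $B$ can be chosen with $\sup_{v\le2n}|\Pi(v)-v-B(v)|\le KL$. A union bound gives $|B(v)-B(v')|\le K(|v-v'|+L)$ for all $v,v'\le2n$. Since $|\mu_nP(y)-y^2/2|\le Ky^2/y^*$, (iii) follows. □

We pass to logarithmic time by writing $y=y^*e^{-t}$, so that time runs toward the endpoint. Define
$$\zeta(t)=\frac{2\sqrt3}{y^2}\int_0^yB(v^2/2)\,dv=\frac{2\sqrt3}{y^2}\int_0^y(y-v)\,dB(v^2/2).$$
For $y\le y'$ we have $12(yy')^{-2}\int_0^y(y-v)(y'-v)v\,dv=2y/y'-(y/y')^2$. Thus $\zeta$ is a stationary centered Gaussian process with covariance
$$\rho(t)=1-(1-e^{-|t|})^2=1-t^2+o(t^2).$$
By Rice's formula it upcrosses the level $v$ at mean rate $e^{-v^2/2}/(\pi\sqrt2)$.

**Lemma 3.2** *(i) For $t\ge1$ and $v\ge1$,*
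$$\Pr\Big(\max_{[0,t]}\zeta>v\Big)\le Cte^{-v^2/2},\qquad\Pr\Big(\max_{[0,t]}\zeta\le v\Big)\le Ce^{v^2/2}/t.$$

*(ii) Fix $x$, and consider the excursion intervals of $\zeta$ above $u-x/u$ that meet $[0,L]$. Their total length is $o_p(1)$. If the $j$th starts at $t_j$ and has maximum $Z_j$, then the points $(t_j/L,\,u(Z_j-u))$ converge in distribution to a Poisson process on $[0,1]\times(-x,\infty)$ with intensity $e^{-z}\,d\tau\,dz$.*

**Proof:** ad (i). The first bound follows from Rice's formula. For the second, let $q=\Pr(\zeta(0)>v)$ and let $S$ count the integers $i\in[0,tv]$ with $\zeta(i/v)>v$. Then $ES\ge te^{-v^2/2}/C$.

Two standard normal variables with correlation $\rho\ge0$ can both exceed $v$ only if their sum exceeds $2v$. This has probability at most $qe^{-v^2(1-\rho)/4}$. Since $1-\rho(t)\ge\min(t^2,1)/C$, the covariances of the indicators at lags $i/v\le v^2$ sum to at most $Cq$. At any lag the covariance is at most $\rho(i/v)q$, by the maximal correlation inequality of Gebelein (1941). As $\rho(t)\le2e^{-t}$, the lags $i/v>v^2$ also contribute at most $Cq$. So $\operatorname{Var}S\le C\,ES$, and Chebyshev's inequality gives $\Pr(S=0)\le C/ES$.

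ad (ii). The expected time spent above the level during $[0,L]$ is $O(1/u)$, and with high probability $\zeta(0)$ and $\zeta(L)$ lie below it. This proves the first claim.

For the second we use Theorem 9.3.2 of Leadbetter, Lindgren and Rootzén (1983). It applies to stationary Gaussian processes with finite second spectral moment and $\rho(t)\log t\to0$. For finitely many levels whose expected numbers of upcrossings converge, it states that the time-normalized upcrossings converge jointly to a Poisson process and its successive independent thinnings. Here the expected number of upcrossings of $u+z/u$ in $[0,L]$ tends to $e^{-z}$. Take $z$ in a finite grid starting at $-x$, and then refine the grid. □

## 4 Rates of convergence

The equations (2.4) already suffice to bound the two endpoints.

**Theorem 4.1** *Suppose that Assumption 2.1 holds. Then:*

*(i) $\tilde\theta_n-\theta=O_p(\sqrt{\log\log n/n})$.*

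*(ii) $\hat\theta_n-\theta$ is $O_p(n^{-1/2})$ but not $o_p(n^{-1/2})$. For all $n$ and all $a\ge1$, $\Pr(\sqrt{cn}(\hat\theta_n-\theta)\ge a)\le C/a^2$.*

**Proof:** In both cases $A>-y_{(1)}$, and $\Pr(y_{(1)}>y)\to e^{-y^2/2}$. So $A\ge-K$.

ad (i). We have $\int_0^s(2s-3y)y\,dy=0$, and $p(y)/y$ is nondecreasing. Hence $\int_0^s(2s-3y)\,dP\le0$. By (2.4) and integration by parts, $AN(s)\le4s\sup_{y\le s}|w(y)|$. Lemma 3.1(i) gives $A\le Ku$.

ad (ii). Suppose $A\ge1$ and put
$$\phi(y)=\Big(\frac1{y+A}-\frac2{s+A}\Big)1_{[0,s]}(y).$$
Since $\int\phi\,dN=0$, we have $s>A$, and $\phi$ changes sign once, from positive to negative. Also
$$\int\phi(y)\,y\,dy=A\Big\{\frac s{s+A}-\log\Big(1+\frac sA\Big)\Big\}\le-\frac A4\log\Big(1+\frac sA\Big).$$
Because $p(y)/y$ is nondecreasing and at least $1$, the same upper bound holds for $\int\phi\,dP$. Therefore
$$\int\phi\,dw\ge\tfrac14A\log(1+s/A).\tag{4.1}$$

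For integers $j,k\ge0$, consider all such functions $\phi$ with $2^k\le A<2^{k+1}$ and $2^{j-1}\le\log(1+s/A)<2^j$. Their subgraphs are described by a fixed system of polynomial inequalities, so they form a VC-subgraph class of bounded index. An envelope is
$$F(y)=(y+2^k)^{-1}1\{0\le y\le2^{k+1}e^{2^j}\},$$
and $\int F^2dP\le C2^j$ by (2.1). Theorem 2.14.1 of Van der Vaart and Wellner (1996) bounds $E\sup(\int\phi\,dw)^2$ over such a class by $C\int F^2dP$. So (4.1) holds for some member of the class with probability at most $C2^{-j}4^{-k}$. Summing over $j$ and $k$ gives the tail bound.

Finally, with high probability $2y_{(1)}+A\le\bar y/2$. Then $R(2y_{(1)}+A)\ge0$ implies $(y_{(1)}+A)\,g(y_{(1)})\ge1/2$. By (2.1), $y_{(1)}+A\ge(2C)^{-1/2}$. The limit law of $y_{(1)}$ charges every neighborhood of zero, so $A$ is not $o_p(1)$. □

The next theorem shows that the iterated logarithm is absent when the density vanishes like a higher power. It covers the density $3(1-x)_+^2$ used as an example by GJW.

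**Theorem 4.2** *Suppose that $f_0(\theta-v)/v^\alpha$ has a positive finite limit as $v\downarrow0$, for some $\alpha>1$. Then $\tilde\theta_n-\theta$ and $\hat\theta_n-\theta$ are both $O_p(n^{-1/(\alpha+1)})$.*

**Proof:** Lemma 2.2 does not depend on the scaling, so here we take $y=\theta-x$. Put $\nu=1/(\alpha+1)<1/2$ and $k=N(s)$. As $f_0$ is not linear near $\theta$, consistency gives $s\to_p0$, and so $k/n\to_p0$. In the representation of Lemma 3.1,
$$y_{(i)}/y_{(k+1)}=(S_i/S_{k+1})^\nu(1+o_p(1)),\quad\text{uniformly in }i\le k.$$
If $A\ge0$, then (2.4) implies $A\le2s\le2y_{(k+1)}$ and
$$\frac1k\sum_{i\le k}\frac{y_{(i)}}{y_{(k+1)}}\le\frac23\quad\text{(LS)},\qquad\frac1k\sum_{i\le k}\frac{y_{(k+1)}}{y_{(i)}}\ge2\quad\text{(MLE)}.$$
But $m^{-1}\sum_{i\le m}(S_i/S_{m+1})^{\pm\nu}\to1/(1\pm\nu)$ almost surely as $m\to\infty$, where $1/(1+\nu)>2/3$ and $1/(1-\nu)<2$. Hence $k\,1\{A\ge0\}=O_p(1)$, and $A_+=O_p(n^{-\nu})$. Also $-A<y_{(1)}=O_p(n^{-\nu})$. □

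We return to Assumption 2.1. The limit distributions depend on the number of scales on which $f_0$ looks linear, and this is fixed by a second order condition.

**Assumption 4.1.** One of the following holds.

- $f_0(\theta-v)=cv+c'v^\kappa(1+o(1))$ as $v\downarrow0$, with $c'>0$ and $\kappa>1$. Then we put $\gamma_0=1/(2\kappa)$.
- $f_0$ is linear on a left neighborhood of $\theta$. Then we put $\gamma_0=0$.

For example, $\gamma_0=1/4$ if $f_0''$ has a positive finite limit at $\theta-$.

From now on $y^*=\epsilon_0n^{1/2-\gamma_0}$. We take $\epsilon_0=1$ in the first case. In the second we take $\epsilon_0$ so small that $p(y)=y$ on $[0,16y^*]$. In both cases
$$0\le p(y)-y\le Cy/y^*\quad\text{on }[0,16y^*],\tag{4.2}$$
so Lemma 3.1(iii) applies. Put $D(y)=P(y)-y_+^2/2$, and note that $D(y)/y$ is nondecreasing for $y>0$. Let $b$ be the smallest knot with $b\ge4y^*$. By (2.1), $g'\le C$ up to $b$.

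For the MLE, $|A|\le K$. At a knot $a\ge s$ we also have $g(a)\ge G(a)/(a+A)=N(a)/(a+A)$. Lemma 3.1(i) and linear interpolation therefore give
$$(1+y)/K\le g(y)\le K(1+y),\qquad s\le y\le b\quad\text{(MLE)}.\tag{4.3}$$

**Lemma 4.1** *Suppose that Assumptions 2.1 and 4.1 hold. For the LS estimator, $b\le Ky^*$. For the MLE, $b\le Kuy^*$ and $D(b)\le Kub$.*

**Proof:** By (4.2) we may assume $b>16y^*$. With high probability the preceding knot $a$ satisfies $-b\le a<b/4$. Let $\ell$ be the linear function that agrees with $w$ at $a$ and $b$, and write
$$G(y)-P(y)=\ell(y)+\lambda(y)(y-a)(b-y),\qquad a<y<b.$$
As $G$ is quadratic on $[a,b]$,
$$\lambda(y')-\lambda(y)=(y'-y)\,P[a,y,y',b],$$
where the brackets denote a third divided difference. This is nonnegative because $P'$ is convex, so $\lambda$ is nondecreasing.

Let $M=\sup_{y\le b}|w(y)|$ for the LS estimator, and $M=Kub$ for the MLE. We claim that
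$$\lambda(3b/4)\le CM/b^2,\qquad\lambda(b/2)\ge-CM/b^2.\tag{4.4}$$
Note that $G-N=\lambda(y)(y-a)(b-y)+\ell-w$, with $|\ell-w|\le2M$. By (2.2), the integral of $(G-N)\omega$ is nonpositive over $[3b/4,b]$ and nonnegative over $[a,b/2]$. On the first interval $\frac23g(b)\le g\le g(b)$, so $\omega$ varies by a bounded factor. This proves the first claim for both estimators, and the second for the LS estimator.

For the MLE with $a\ge s$ we use $|\ell-w|\le Ku(1+y)$ and (4.3) to get
$$-\lambda(b/2)\,b\int_a^{b/2}\frac{y-a}{(1+y)^2}\,dy\le Ku\int_a^{b/2}\frac{dy}{1+y}.$$
The two integrals are $\log z-1+1/z$ and $\log z$, where $z=(1+b/2)/(1+a)\ge3/2$. They are comparable, and the claim follows. For the MLE with $a=-A$, Lemma 2.2 and the monotonicity of $P(y)/y^2$ give
$$G(b/2)\ge N(b)/4-Kb\ge P(b/2)-Kub.$$
This completes the proof of (4.4).

Third divided differences of $y_+^2$ are nonnegative, so (4.4) implies
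$$b^3D[a,b/2,3b/4,b]\le CM.\tag{4.5}$$

Suppose $\gamma_0=0$. Then $b\le\bar y\le Cy^*$. By consistency, with high probability $3b/4$ lies in the maximal interval on which $p(y)=y$. So $D$ vanishes at the first three nodes in (4.5), and $D(b)\le CM$.

Suppose $\gamma_0>0$. Consistency gives $b=o_p(\sqrt n)$. Hence $D(bz)/D(b)\to_pz_+^{\kappa+1}$ uniformly in $z\le1$, and $D(b)\ge b(b/y^*)^\kappa/C$ with high probability. The divided difference of $z_+^{\kappa+1}$ at $a/b,\frac12,\frac34,1$ is bounded away from zero for $a/b\in[-1,\frac14]$. So (4.5) gives
$$b(b/y^*)^\kappa\le CD(b)\le CM.$$
This proves the assertions for the MLE. For the LS estimator, combine it with Lemma 3.1(ii). □

Put $\Delta(y)=g(y)-y$ for $y\ge0$. This is a convex function. Below, $\Delta'$ is either one-sided derivative.

**Lemma 4.2** *Suppose that Assumptions 2.1 and 4.1 hold.*

*(i) For the LS estimator, $|\Delta(y^*)|+y^*|\Delta'(y^*)|\le K$.*

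*(ii) For the MLE, $|G(y)-y^2/2|+|G(y)-N(y)|\le Ku(1+y)$ on $[0,b]$, and $|\Delta(y)|+y|\Delta'(y)|\le Ku$ on $[1,y^*]$.*

**Proof:** If $|\int_0^y\Delta|\le mr$ for all $y\le4r$, then $|\Delta|\le8m$ somewhere in each subinterval of $[0,4r]$ of length $r/4$. Convexity then gives
$$|\Delta(r)|+r|\Delta'(r)|\le Cm.\tag{4.6}$$

ad (i). Lemma 1 of Dümbgen, Rufibach and Wellner (2007) states, in our notation, that $\sup|G-P|\le2\sup|N-P|$ on each piece of the LS estimator. Its hypotheses are the convexity of $p$ and the relations in Lemma 2.1. By Lemmas 3.1(ii) and 4.1, $|G-P|\le Ky^*$ up to $b$. Now use (4.2) and (4.6).

ad (ii). Lemmas 3.1(i) and 4.1 give $|N(y)-y^2/2|\le Ku(1+y)$ on $[0,b]$. In view of (4.6), it suffices to prove the same bound for $G$.

On $[0,s]$ this follows from Lemma 2.2. Indeed, either $s\le2|A|+1$ and all terms are at most $K$, or $|2N(s)/(s+A)^2-1|\le Ku/s$.

On any other piece $[a,a']\subset[s,b]$ write
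$$G(y)-y^2/2=\ell(y)+\lambda\,(1+y)q(y),\qquad q(y)=\frac{(y-a)(a'-y)}{1+y},$$
with $\ell$ linear and $\lambda$ constant. Since $G=N$ at the knots, $|\ell(y)|\le Ku(1+y)$. From $\int_a^{a'}(G-N)g^{-2}=0$ and (4.3),
$$|\lambda|\int_a^{a'}q(y)\frac{dy}{1+y}\le Ku\int_a^{a'}\frac{dy}{1+y}.$$
As a function of $\log(1+y)$, $q$ is concave and nonnegative, so its mean is at least half its maximum. Hence $|\lambda|\max q\le Ku$. □

## 5 Asymptotic distribution theory

We first describe the limit process for the LS estimator. Let $\mathcal N$ be a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $e^{-z}\,d\tau\,dz$. Say that a path is *driven by* $\mathcal N$ if at each point $(\tau,z)$ it moves from its current value $x$ to
$$\Psi(x,z)=x+\tfrac32(z-x)_+,$$
and is otherwise constant. From a starting value independent of $\mathcal N$, such a path is a Markov process. It jumps at rate $e^{-x}$, and its jump sizes are independent exponential variables with mean $3/2$.

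**Lemma 5.1** *Let $V$ be a Gamma$(2/3)$ variable independent of $\mathcal N$. Let $\Xi$ start from $\log(\eta/V)$ at time $\eta>0$ and be driven by $\mathcal N$.*

*(i) For every $\tau\ge\eta$, $\Xi(\tau)=_d\log(\tau/V)$.*

*(ii) Let $\Xi'$ also be driven by $\mathcal N$ from time $\eta$, with a starting value that may depend on $\mathcal N$. For fixed $x,\tau,\epsilon>0$,*
$$\Pr\Big(|\Xi'(\eta)-\Xi(\eta)|\le x,\ \sup_{[\tau,\infty)}|\Xi'-\Xi|>\epsilon\Big)\to0\quad\text{as }\eta\downarrow0,$$
*uniformly in the choice of $\Xi'(\eta)$.*

**Proof:** ad (i). Put $\alpha=2/3$. From state $v'$, the process $e^{-\Xi}$ jumps at rate $v'$ to a state with density $\alpha v^{\alpha-1}(v')^{-\alpha}$ on $(0,v')$. The densities $q_\tau(v)=\tau^\alpha v^{\alpha-1}e^{-\tau v}/\Gamma(\alpha)$ satisfy its forward equation, since
$$\frac{\partial q_\tau(v)}{\partial\tau}=\Big(\frac\alpha\tau-v\Big)q_\tau(v)=-vq_\tau(v)+\alpha v^{\alpha-1}\int_v^\infty(v')^{1-\alpha}q_\tau(v')\,dv'.$$
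The jump rate decreases along every path, so there is no explosion. The forward equation therefore has only one probability solution with the given initial law.

ad (ii). The map $\Psi(\cdot,z)$ is $1$-Lipschitz, and it halves the distance between any two values below $z$. So if the initial distance is at most $x$, each jump of $\Xi$ larger than $3x/2$ halves the distance. By (i), $\Xi(\tau)-\Xi(\eta)\to_p\infty$ as $\eta\downarrow0$. The jump sizes are i.i.d. exponential, so the number of such large jumps before $\tau$ also tends to infinity in probability. □

By (i), the laws of these processes are consistent in $\eta$. They define a Markov process $(\Xi(\tau))_{\tau>0}$ with $\Xi(\tau)=_d\log(\tau/V)$. Its exponential is self-similar; see Bertoin and Yor (2002) for entrance laws of such processes in general. We can now state the main results.

**Theorem 5.1** *(LS estimator.) Suppose that Assumptions 2.1 and 4.1 hold. Then*
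$$u_n\Big\{\sqrt{3cn}\,(\tilde\theta_n-\theta)-u_n\Big\}\to_d\Xi(\tfrac12-\gamma_0),\tag{5.1}$$
*and, jointly with (5.1) for finitely many $\gamma\in(\gamma_0,1/2)$,*
$$u_n\Big\{\sqrt{3n/c}\,(\tilde f_n-f_0)(\theta-n^{-\gamma})-u_n\Big\}\to_d\Xi(\gamma-\gamma_0).\tag{5.2}$$
*In (5.1) one may replace $\tilde\theta_n-\theta$ by $\tilde f_n(\theta)/c$.*

**Theorem 5.2** *(MLE.) Suppose that Assumptions 2.1 and 4.1 hold. Let $\mathcal M$ be the greatest convex minorant of standard Brownian motion on $[0,\frac12-\gamma_0]$. Then, jointly for finitely many $\gamma\in(\gamma_0,1/2)$,*
$$\sqrt{\frac{n\log n}c}\,(\hat f_n-f_0)(\theta-n^{-\gamma})\to_d\mathcal M'(\gamma-\gamma_0).$$

**Remark:** Under these assumptions, Theorems 4.1 and 5.1 give
$$\sqrt{\frac n{\log\log n}}\,(\tilde\theta_n-\theta,\ \hat\theta_n-\theta)\to_p\Big(\sqrt{\frac2{3c}},\ 0\Big).$$
In particular $\tilde\theta_n>\max(\theta,\hat\theta_n)$ with high probability. For $\hat\theta_n$ we obtain the rate but do not identify a limit law.

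Both proofs start from the same representation. Put
$$y_0=L^2,\qquad T=\log(y^*/y_0),\qquad h=u^2.$$
Then $T/L\to\frac12-\gamma_0$ and $e^{-h}=2\pi^2/L^2$. The point $\theta-n^{-\gamma}$ corresponds to the time $t_\gamma=(\gamma-\gamma_0)L+O(1)$.

Let $\sigma=\sqrt3$ for the LS estimator and $\sigma=1$ for the MLE. With $y=y^*e^{-t}$, define
$$\Lambda(t)=\sigma\{\Delta(y)-y\Delta'(y-)\},\qquad t\ge0,$$
and put $\Lambda(t)=\Lambda(0)$ for $t<0$. Thus $\Lambda/\sigma$ is the intercept of the current linear piece. It is a nondecreasing step function whose jumps correspond to the knots in $(0,y^*)$. We have $\Lambda(\infty)=\sigma g(0)\le CA_+$. So Theorem 4.1 and Lemma 4.2 show that the total increase of $\Lambda$ is at most $Ku$.

Writing $\Delta$ as a linear function plus one hinge function for each knot, we get
$$\sigma\Delta(y)=\Lambda(0)+\sigma\Delta'(y^*-)\,y+\int(1-e^{t'-t})_+\,d\Lambda(t'),\qquad t\ge0.\tag{5.3}$$
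In particular,
$$\Lambda(t-h)-K/L\le\sigma\Delta(y)\le\Lambda(t)+K/L,\qquad t\ge h.\tag{5.4}$$

**Proof of Theorem 5.1.** For $y_0\le y\le y^*$,
$$\frac{2R(y)}{y^2}=\frac2{y^2}\int_0^y(y-v)\Delta(v)\,dv-\frac2{y^2}\int_0^y\Big\{N(v)-\frac{v^2}2\Big\}dv+\frac2{y^2}\int_{-\infty}^0(y-v)g(v)\,dv.$$
The last term is at most $Ku^2/y_0$. We apply (5.3) to the first term and Lemma 3.1(iii) to the second. Define
$$Q(t)=\Lambda(0)+\int k(t-t')\,d\Lambda(t'),\qquad k(t)=\begin{cases}1-e^{-t}/3,&t\ge0,\\ e^t-e^{2t}/3,&t\le0.\end{cases}$$
Using Lemmas 2.1 and 4.2(i), we obtain for $0\le t\le T$
$$Q(t)-\zeta(t)\ \begin{cases}\ge-K(e^{-t}+1/L)&\text{for all }t,\\ \le K(e^{-t}+1/L)&\text{if $\Lambda$ jumps at }t.\end{cases}\tag{5.5}$$

The function $k$ is continuous and increases from $0$ to $1$, approaching both limits exponentially fast. Its value $k(0)=2/3$ is the source of the factor $3/2$ in $\Psi$. Up to errors $Kue^{-h}$, $Q(t)$ lies between $\frac23\Lambda(t)+\frac13\Lambda(t-h)$ and $\Lambda(t+h)$. Hence
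$$\Lambda(t+h)\ge\zeta(t)-K/L,\qquad h\le t\le T,\tag{5.6}$$
and at each jump time $t\le T$,
$$\Lambda(t)\le\tfrac32\zeta(t)-\tfrac12\Lambda(t-h)+K(e^{-t}+1/L).\tag{5.7}$$
Put $\Xi_n(\tau)=u\{\Lambda(\tau L)-u\}$.

*Step 1: the early overshoots are controlled.* We show that
$$\lim_{x\to\infty}\ \sup_{0<\eta<1/2-\gamma_0}\ \limsup_{n\to\infty}\ \Pr(|\Xi_n(\eta)-\log\eta|>x)=0.\tag{5.8}$$
Fix $\eta$ and put
$$\bar u=\{2\log(\eta L)\}^{1/2}=u+\{\log(\pi\sqrt2\,\eta)+o(1)\}/u.$$
Define $v(x)=\bar u-x/\bar u$ and $m(x)=\exp\{v(x)^2/2\}$, so that $m(0)=\eta L$. Fix $x_0\ge1$, let $x_j=2^jx_0$, and let $J$ be the first index with $x_J\ge0.4\bar u^2$. For large $n$ we have $v(1.1x_J)\ge0.12\bar u$ and $m(x_J)\ge(\eta L)^{0.04}\ge6h$.

By Lemma 3.2(i), outside an event of probability at most $C\sum_{j\ge0}e^{-x_j/100}$, the following hold for all $0\le j\le J$:
$$\max_{[0,m(0)]}\zeta\le v(-x_0),\qquad\max_{[0,m(x_j)]}\zeta\le v(0.9x_j),\qquad\max_{[h,\,m(x_j)-2h]}\zeta>v(1.1x_j).$$
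Then (5.6) gives $\Lambda(m(x_j)-h)\ge v(1.1x_j)-K/L$. Also $|\Lambda(0)|\le K$ by Lemma 4.2(i). At a jump time $t\le\eta L$, (5.7) now yields
$$\Lambda(t)\le\begin{cases}\frac32v(0.9x_J)+K\le0.96\,\bar u+K,&t\le m(x_J),\\[2pt] \frac32v(0.9x_j)-\frac12v(2.2x_j)+K/L=v(x_j/4)+K/L,&m(x_{j+1})<t\le m(x_j),\ j<J,\\[2pt] \frac32v(-x_0)-\frac12v(1.1x_0)+K/L=v(-2.05x_0)+K/L,&m(x_0)<t\le m(0).\end{cases}$$
The value $\Lambda(\eta L)$ is either $\Lambda(0)$ or the value at one of these jump times. So $|\Lambda(\eta L)-\bar u|\le3x_0/\bar u$, except with probability $C\sum_je^{-x_j/100}+o(1)$. This proves (5.8).

*Step 2: the recursion.* Fix $\epsilon>0$ and a small $\eta>0$. By (5.6) and Lemma 3.2(i), we can choose $x$ so that for large $n$
$$\Lambda(\eta L-2h)>u-(x-1)/u$$
with probability at least $1-\epsilon$. We work on this event. By (5.7), with high probability every jump time in $[\eta L-h,T]$ satisfies $\zeta(t)>u-x/u$.

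Let $I_1,I_2,\dots$ be the successive excursion intervals above $u-x/u$ that meet $[\eta L-h,T]$, with maxima $Z_1,Z_2,\dots$. By Lemma 3.2(ii), their number is $O_p(1)$ and their lengths are $o_p(1)$. With high probability they lie more than $2h$ from one another and from $\eta L$, $T$ and the times $t_\gamma$.

Let $\Lambda_0=\Lambda(\eta L)$, and let $\Lambda_j$ be the value of $\Lambda$ just after $I_j$. Uniformly in $t\in I_j$,
$$Q(t)=\Lambda_{j-1}+\{\tfrac23+o_p(1)\}(\Lambda_j-\Lambda_{j-1})+O(K/L).$$
Apply the first line of (5.5) at the point where $\zeta$ attains $Z_j$. Apply the second at a jump time in $I_j$, if there is one. Together they give
$$\Lambda_j-\Lambda_{j-1}=\{\tfrac32+o_p(1)\}(Z_j-\Lambda_{j-1})_++O(K/L).$$
Since $(Z_j-\Lambda_{j-1})_+=O_p(1/u)$, this means that
$$u(\Lambda_j-u)=\Psi\big(u(\Lambda_{j-1}-u),\,u(Z_j-u)\big)+o_p(1).\tag{5.9}$$

*Step 3: identification of the limit.* By (5.8) and Lemma 3.2(ii), each subsequence has a further subsequence along which $\Xi_n(\eta)$ and the excursion points converge jointly. The limiting points are those of a copy of $\mathcal N$ with $z>-x$. The remaining points of $\mathcal N$ do not affect a path that starts above $-x$.

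The map $\Psi$ is continuous. By (5.9), apart from an event of probability $\epsilon$, the values of $\Xi_n$ at $t_\gamma/L$ and $T/L$ therefore converge to those of a path $\Xi'$ driven by $\mathcal N$ from time $\eta$. By (5.8), $\Xi'(\eta)-\log\eta$ is tight uniformly in $\eta$. Apply Lemma 5.1(ii), and let $\epsilon$ and $\eta$ tend to zero. We conclude that, jointly,
$$u\{\Lambda(t_\gamma)-u\}\to_d\Xi(\gamma-\gamma_0),\qquad u\{\Lambda(T)-u\}\to_d\Xi(\tfrac12-\gamma_0).\tag{5.10}$$
Step 2 also shows that with high probability $\Lambda$ is constant on $[t_\gamma-h,t_\gamma]$ and on $[T-h,T]$. So (5.4) and (4.2) give (5.2).

*Step 4: the endpoint.* By (5.4) and (5.10), with high probability $\Delta\ge u/2$ on $[0,y_0]$. Since $g'\le C$, we then have $G(0)\ge g(0)^2/(2C)\ge u/2$ for large $n$. Hence
$$G(y)\ge y^2/2+u(1+y)/2,\qquad0\le y\le y_0.$$
On the same interval, Lemma 3.1(i) and (4.2) give $N(y)\le y^2/2+o_p(u)(1+y)$, because $\log\log y_0=o(u^2)$. So $G>N$ on $(-A,y_0]$, and by Lemma 2.1 this interval contains no knot.

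It follows that $\sqrt3\,g(0)=\Lambda(T)$ and $A=g(0)/g'(0)$. Differentiating (5.3) gives $g'(0)=1+O(Ku/y_0)$. Therefore $\sqrt3A=\Lambda(T)+o_p(1/u)$. Now (5.10) proves (5.1) and the statement about $\tilde f_n(\theta)$. □

**Proof of Theorem 5.2.** By Lemma 4.2(ii) and convexity, there is a $y_1\in[1,Ku]$ such that with high probability $g(y)\ge y/2$ for all $y\ge y_1$. For $y_1\le y<y'\le b$,
$$R'(y')-R'(y)=\int_y^{y'}\frac{d(G-N)}g=\Big[\frac{G-N}g\Big]_y^{y'}+\int_y^{y'}\frac{g'\,(G-N)}{g^2}\,dv.\tag{5.11}$$
By Lemma 4.2(ii), this is at most $Ku\{1+\log(y'/y)\}$ in absolute value.

Since $R'(b)=0$ and $b\le Kuy^*$, we get $|R'(y^*)|\le Ku^3$. The definition of $R$ gives $R'(y_1)\le y_1+A\le Ku$, and hence $R'(y_0)\le Ku^3$. By (2.3),
$$R'\ge(G-N)/g\ge-Ku\quad\text{on }[y_0,y^*].$$
On this interval $g'(v)/g(v)^2=v^{-2}\{1+O(Ku/v)\}$. So (5.11) with $y'=y^*$ becomes
$$-R'(y)=\int_y^{y^*}\frac{G(v)-v^2/2}{v^2}\,dv-\int_y^{y^*}\frac{N(v)-v^2/2}{v^2}\,dv+O(Ku^3).$$

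Integration by parts turns the first integral into $\int_y^{y^*}\Delta(v)v^{-1}dv+O(Ku)$. By (5.3) this equals $I(t)+O(Ku)$, where
$$I(t)=\int_0^t\Lambda(t')\,dt'.$$
By Lemma 3.1(iii), integration by parts and the law of the iterated logarithm, the second integral equals $W(t)+O(Ku)$, where
$$W(t)=\int_{y^*e^{-t}}^{y^*}\frac{dB(v^2/2)}v$$
is a standard Brownian motion. Hence
$$I(t)-W(t)=-R'(y^*e^{-t})+O(Ku^3),\qquad0\le t\le T.$$

The function $I$ is convex and piecewise linear, and its changes of slope correspond to knots, where $R'=0$. The bounds on $R'$ show that $I\le W+Ku^3$ on $[0,T]$. They also show that $I\ge W-Ku^3$ at $0$, at $T$ and at each change of slope.

Let $\mathcal M_T$ be the greatest convex minorant of $W$ on $[0,T]$. The first inequality gives $I\le\mathcal M_T+Ku^3$. The second gives $I\ge\mathcal M_T-Ku^3$ at the ends of each interval on which $I$ is linear, and hence everywhere, since $\mathcal M_T$ is convex.

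As $u^3=o(\sqrt T)$, the process $T^{-1/2}I(T\,\cdot)$ converges in distribution in $C[0,1]$ to the convex minorant of Brownian motion on $[0,1]$. By the local law of the iterated logarithm, a fixed interior time is almost surely not a contact point, so the minorant is differentiable there. Slopes of converging convex functions converge along any sequence tending to a point of differentiability of the limit. After Brownian scaling, we find that $\sqrt L\,\Lambda(t_\gamma-h)$ and $\sqrt L\,\Lambda(t_\gamma)$ converge to the same limit $\mathcal M'(\gamma-\gamma_0)$, jointly in $\gamma$. The theorem follows from (5.4) and (4.2). □
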